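\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hull}{\mathcal H}

\title{Asymptotically Sharp Distortion Bounds for Out-of-Sample Extension Using Extra Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider extending a Euclidean embedding from a training set to all inputs, with extra coordinates that vanish on the training set. Mahabadi, Makarychev, Makarychev, and Razenshteyn proved that an embedding of distortion $D$ has such an extension of distortion at most $3D$, and left open how far the factor $3$ can be lowered. We show that the worst-case distortion, over all dimensions and training sets, is $(\pi/2+o(1))D$ as $D\to\infty$. A factor $c$ is valid for all sufficiently large $D$ if and only if $c>\pi/2$, and $O_c(n)$ extra coordinates then suffice for inputs in $\R^n$. A second construction uses $n$ extra coordinates and has distortion below $2D$ for every $D$. These bounds also describe how much an autoencoder's product of Lipschitz constants must grow when it keeps its training codes and is required to reconstruct every input.
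\end{abstract}

\section{Introduction}

Many methods of nonlinear dimension reduction assign codes only to the training points, so that new inputs require an out-of-sample extension \cite{bengio2003}. The geometric quality of a code map $f$ is measured by its distortion $D=\Lip(f)\Lip(f^{-1})$. An extension of finite distortion need not exist in the original code space. One does exist if we append coordinates that are zero on the training set, and such a map is called an outer extension \cite{mmmr2018}. In the language of autoencoders, $D$ is the least product of encoder and decoder Lipschitz constants that produces the given codes and reconstructs the training set. The distortion of an outer extension is the corresponding product when every input must be reconstructed.

How much larger must the second product be? Three training points already force a loss. Let two nearby inputs have distant codes, and let a third, remote input have its code between those two. The image of the segment joining the first two inputs has to stay far from the third code. It therefore follows a path about as long as a semicircle, which costs a factor close to $\pi/2$. A large training set in high dimension can impose many such detours at different scales, and the detours must also avoid one another.

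Alestalo and V\"ais\"al\"a \cite[Theorem~5.5]{alestalo1997} obtained outer extensions of distortion $\sqrt7D^2$. Mahabadi, Makarychev, Makarychev, and Razenshteyn \cite[Theorem~1.2]{mmmr2018} improved this to $3D$ and raised the possibility of a smaller factor. Theirs is the best published general bound that we know; tuning a weight in their proof gives $2D+1$. Terminal embeddings achieve smaller distortion by controlling only pairs that contain a training point \cite{narayanan2019,chiclana2024}, and extensions with tree targets are studied in \cite{chawla2026}. Control of all pairs is the requirement that arises in stable encoder--decoder approximation, invertible networks, and distance-aware uncertainty estimation \cite{cohen2022,behrmann2019,liu2020}.

Our main tool carries out all the detours at once. Theorem~\ref{lift} gives a $\pi/2$-Lipschitz map into a half-space that fixes a prescribed subset of the boundary and passes above every ball missing that subset. Lemma~\ref{features} then turns the height of this map into a vector, chosen so that distant inputs make their detours in almost orthogonal directions. Writing $\Phi(D)$ for the worst-case distortion of the best outer extension, we obtain in Theorem~\ref{main}
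\[
 \frac\pi2D-\frac1D\le\Phi(D)\le\frac\pi2D+O\!\left(\frac D{\log^2D}\right)
 \qquad(D\to\infty).
\]
Thus three points on a line are asymptotically as hard to extend as any training set in any dimension.

Two further results complement this limit. Proposition~\ref{critical} uses six points to show that $\Phi(D)>\pi D/2$ for all large $D$. Hence the factors that are eventually valid are exactly those greater than $\pi/2$. Since the constants in Theorem~\ref{main} are large, we also prove in Proposition~\ref{every} that $\Phi(D)<2D$ for every $D\ge1$, with the same number of coordinates as in \cite{mmmr2018}. We do not determine $\Phi(D)$ at a fixed $D>1$, and we do not treat the separate question in \cite{mmmr2018} about $D\downarrow1$.

\section{The optimal Lipschitz lift}

We use the Euclidean norm for vectors and the operator norm for matrices. The least Lipschitz constant of a map $T$ is $\Lip(T)$, and its Jacobian is $T'$. For a random vector, $\Var Y=\E\|Y-\E Y\|^2$. When two points are under discussion, $\Delta$ denotes the difference between their values. Logarithms are natural.

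Let $X\subset\R^n$ have at least two points, and let $f:X\to\R^m$ have distortion at most $D$. After rescaling the codes, we may assume
\begin{equation}\label{normal}
 \|a-b\|\le\|f(a)-f(b)\|\le D\|a-b\|\qquad(a,b\in X).
\end{equation}
An outer extension with $r$ extra coordinates is a map $F:\R^n\to\R^{m+r}$ such that $F(a)=(f(a),0)$ on $X$. Define
\[
 \Phi(D)=\sup_{n,m,X,f}\ \inf_{r,F}\ \Lip(F)\Lip(F^{-1}),
\]
where $F$ is injective and its inverse is taken on its image. Kirszbraun's theorem \cite{kirszbraun1934} states that a Lipschitz map from any subset of a Euclidean space into another Euclidean space extends to the whole space with the same constant. In particular, $\Lip(F^{-1})$ is the least Lipschitz constant of a decoder $G:\R^{m+r}\to\R^n$ with $G(F(x))=x$ for all $x$.

For a nonempty set $B\subset\R^d$, put
\[
 \Hull(B)=\bigl\{(z,t)\in\R^d\times[0,\infty):
 \|z-y\|^2+t^2\ge\dist(y,B)^2\text{ for all }y\in\R^d\bigr\}.
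\]
This classical region is the hyperbolic convex hull of $B\cup\{\infty\}$ in the half-space model \cite{epstein1987}. Its description by a convex function, used below, is the lifting that underlies Delaunay triangulations \cite{edelsbrunner1986}. We need a map into $\Hull(B)$ with the best Euclidean Lipschitz constant. Its profile is given by the following functions of $\alpha\in(0,\pi/2)$:
\begin{equation}\label{profile}
 \sigma=\frac\alpha{\sin\alpha},\qquad
 \kappa=\left(\frac\pi2-\sigma\right)\tan\alpha,\qquad
 \lambda=\frac{\kappa'\sin\alpha}\kappa.
\end{equation}
Values at the endpoints are understood as limits.

\begin{lemma}\label{scalar}
On $(0,\pi/2)$ we have $\kappa'>0$, $0<\kappa<1$, and $1/\sigma\le\lambda\le1$.
\end{lemma}
\begin{proof}
Differentiation gives
\begin{equation}\label{kprime}
 \kappa'\cos^2\alpha=\frac\pi2-\cos\alpha-\alpha\sin\alpha
 =\int_\alpha^{\pi/2}s\cos s\,ds>0.
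\end{equation}
Since $\kappa(0)=0$ and $\kappa(\pi/2)=1$, the first two claims follow. The product formula $\sigma=\prod_{j\ge1}(1-\alpha^2/(j\pi)^2)^{-1}$ shows that $\sigma$ is a power series in $\alpha^2$ with positive coefficients. Hence $(\sigma^2-1)/\alpha^2$ and $\sigma'/\alpha$ are strictly increasing.

For the lower bound, note that $\sigma\lambda=\alpha\kappa'/\kappa$, and set
\[
 a=(\alpha\kappa'-\kappa)\cos^2\alpha
 =\frac\pi2(\alpha-\sin\alpha\cos\alpha)-\alpha^2\sin\alpha,
 \qquad b=2\sigma+\sigma^2\cos\alpha.
\]
Using $\sigma'=(1-\sigma\cos\alpha)/\sin\alpha$, we find
\[
 a'=(\pi-b)\sin^2\alpha,\qquad
 b'=\frac{\alpha^2}{\sin\alpha}\left(1-2\,\frac{\sigma^2-1}{\alpha^2}\right).
\]
The last factor decreases from $1/3$ to $8/\pi^2-1<0$, so $b$ first increases and then decreases. As $b(0)=3$ and $b(\pi/2)=\pi$, the derivative $a'$ changes sign once, from positive to negative. Since $a$ vanishes at both endpoints, $a\ge0$. Thus $\sigma\lambda\ge1$, and $\kappa/\alpha$ is nondecreasing.

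For the upper bound, set
\[
 q=(1-\lambda)\kappa\cot\alpha
 =\left(\frac\pi2-\sigma\right)\cos\alpha-\kappa'\cos^2\alpha.
\]
This function also vanishes at both endpoints. By \eqref{kprime},
\[
 q'=\alpha\cos\alpha\left(1-\frac{\sigma'}\alpha-\frac\kappa\alpha\right).
\]
The last factor is decreasing, so $q'$ cannot pass from negative to positive. Therefore $q\ge0$ and $\lambda\le1$.
\end{proof}

\begin{lemma}\label{graph}
Let $h:\R^d\to(0,\infty)$ be $C^2$, and suppose that $\|z\|^2+h(z)^2$ is convex. There is a diffeomorphism $U$ of $\R^d$ such that $w\mapsto(U(w),h(U(w)))$ is $\pi/2$-Lipschitz and
\[
 \|U(w)-w\|\le\frac2\pi\,h(U(w))\qquad(w\in\R^d).
\]
\end{lemma}
\begin{proof}
Write a vector as $v=(\tan\alpha)e$, with $\|e\|=1$ and $0\le\alpha<\pi/2$, and put
\[
 K(v)=\kappa(\alpha)e=\left(\frac\pi2-\sigma(\alpha)\right)v.
\]
The coefficient of $v$ is a smooth function of $\|v\|^2$, so $K$ is smooth. We will take $U$ to be the inverse of the $C^1$ map
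\[
 V(z)=z+\frac2\pi\,h(z)K(\nabla h(z)).
\]

Fix $z$ and let $v=\nabla h(z)=(\tan\alpha)e$. If $v=0$, choose any unit vector $e$; then $\sigma=\lambda=1$ and $\kappa'=\pi/2-1$. By convexity, the matrix $A=I+vv^\top+h\nabla^2h$ is positive semidefinite. The symmetric matrix $N=K'(v)$ has eigenvalue $\kappa'\cos^2\alpha$ on $e$ and eigenvalue $\kappa\cot\alpha=\pi/2-\sigma$ on $e^\perp$. The chain rule gives
\[
 \frac\pi2V'(z)=S+NA,\qquad
 S=\frac\pi2I+K(v)v^\top-N(I+vv^\top).
\]
On $e^\perp$, the matrix $S$ acts as $\sigma I$. By \eqref{kprime}, its eigenvalue on $e$ is
\[
 \frac\pi2+\kappa\tan\alpha-\kappa'=\frac1{\cos\alpha}.
\]

Write an arbitrary vector as $\xi=(p\cos\alpha)e+q$, with $p\in\R$ and $q\perp e$, and put $\zeta=pe+\lambda q$. Then $N\zeta=(\kappa'\cos\alpha)\xi$. Lemma~\ref{scalar} yields
\[
 \langle(S+NA)\xi,\zeta\rangle
 =p^2+\sigma\lambda\|q\|^2+\kappa'\cos\alpha\,\langle A\xi,\xi\rangle
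 \ge p^2+\|q\|^2
\]
and $\|\zeta\|^2\le p^2+\|q\|^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{expand}
 \frac\pi2\|V'(z)\xi\|\ge\sqrt{p^2+\|q\|^2}
 =\sqrt{\|\xi\|^2+\langle\nabla h(z),\xi\rangle^2}.
\end{equation}

Hadamard's theorem states that a $C^1$ self-map of $\R^d$ whose Jacobians have uniformly bounded inverses is a diffeomorphism \cite[Sec.~5.3]{ortega1970}. By \eqref{expand}, it applies to $V$. With $U=V^{-1}$, the same inequality bounds the Jacobian of $(U,h\circ U)$ by $\pi/2$ everywhere. The displacement bound follows from $\|K\|\le1$.
\end{proof}

\begin{theorem}\label{lift}
For every nonempty $B\subset\R^d$, there is a $\pi/2$-Lipschitz map $P=(z,t):\R^d\to\Hull(B)$ such that
\begin{equation}\label{displace}
 P(b)=(b,0)\quad(b\in B),\qquad
 \|z(w)-w\|\le\frac2\pi\,t(w)\quad(w\in\R^d).
\end{equation}
The Lipschitz constant cannot be reduced for $B=\{-1,1\}\subset\R$.
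\end{theorem}
\begin{proof}
For each integer $j\ge1$, put
\[
 q_j(z)=\sup_{y\in\R^d}\left(\min\{\dist(y,B),j\}^2-\|z-y\|^2\right).
\]
Taking $y=z$ shows that $q_j\ge0$. Also $q_j\le j^2$, and $q_j=0$ on $B$. The function $\|z\|^2+q_j(z)$ is a supremum of affine functions, hence convex. Only points with $\|z-y\|\le j$ matter in the supremum, so $|\Delta q_j|\le2j\|\Delta z\|+\|\Delta z\|^2$. Thus $q_j$ is uniformly continuous.

Convolve $q_j$ with a smooth probability density of small support and add a small constant. Both operations preserve the convexity of $\|z\|^2+q_j(z)$. We obtain a smooth positive function $h_j$ satisfying the hypothesis of Lemma~\ref{graph}, with
\[
 q_j<h_j^2\le q_j+1/j.
\]
Let $P_j=(U_j,h_j\circ U_j)$ be the resulting $\pi/2$-Lipschitz map.

For $b\in B$, the point $w_j=U_j^{-1}(b)$ satisfies $P_j(w_j)=(b,h_j(b))$ and $\|w_j-b\|\le h_j(b)\le j^{-1/2}$. Hence $P_j(b)\to(b,0)$. By the Arzel\`a--Ascoli theorem, a subsequence of $P_j$ converges locally uniformly to a $\pi/2$-Lipschitz map $P$ satisfying \eqref{displace}. For fixed $w,y$ and all $j\ge\dist(y,B)$,
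\[
 \|U_j(w)-y\|^2+h_j(U_j(w))^2\ge\dist(y,B)^2.
\]
Passing to the limit gives $P(w)\in\Hull(B)$.

If $B=\{-1,1\}$, then $\Hull(B)$ misses the open unit disk. The image of $[-1,1]$ joins $(-1,0)$ to $(1,0)$ outside this disk, so its length is at least $\pi$.
\end{proof}

The height of a point in $\Hull(B)$ bounds the standard deviation of a distribution on $B$. This lets us transfer the lower bound in \eqref{normal} to points outside the training set.

\begin{lemma}\label{pair}
Let $f$ satisfy \eqref{normal}, let $M>0$, and put $B=\{(f(a),Ma):a\in X\}$. If $((u_i,Mp_i),t_i)\in\Hull(B)$ for $i=1,2$, then
\[
 \|p_1-p_2\|^2\le\|u_1-u_2\|^2+t_1^2+t_2^2.
\]
\end{lemma}
\begin{proof}
Let $C$ be the closed convex hull of $\{(b,s):b\in B,\ s\ge\|b\|^2\}$. It is the epigraph of a nonnegative closed convex function, and such a function is the supremum of its affine minorants \cite[Theorem~12.1]{rockafellar1970}. The function $2\langle y,\cdot\rangle+c$ is a minorant exactly when $c\le\dist(y,B)^2-\|y\|^2$. It follows that
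\[
 (z,t)\in\Hull(B)\quad\Longrightarrow\quad(z,\|z\|^2+t^2)\in C.
\]
Thus there are finitely supported distributions on $B$ whose means tend to $z$ and whose variances have upper limit at most $t^2$.

Apply this to the two given points. We obtain independent, finitely supported random points $a_{1j},a_{2j}\in X$ such that, as $j\to\infty$,
\[
 \E f(a_{ij})\to u_i,\qquad\E a_{ij}\to p_i,\qquad
 \limsup_j\Var f(a_{ij})\le t_i^2.
\]
Jensen's inequality, \eqref{normal}, and independence give
\[
\begin{aligned}
 \|\E a_{1j}-\E a_{2j}\|^2
 &\le\E\|f(a_{1j})-f(a_{2j})\|^2\\
 &=\|\E f(a_{1j})-\E f(a_{2j})\|^2+\Var f(a_{1j})+\Var f(a_{2j}).
\end{aligned}
\]
Now let $j\to\infty$.
\end{proof}

\section{The asymptotic distortion}

A single height coordinate contributes $(t_1-t_2)^2$ to a squared distance, whereas Lemma~\ref{pair} calls for $t_1^2+t_2^2$. We therefore give the height a direction that depends on the input. The construction uses random Fourier features \cite{rahimi2007} and Assouad's reuse of coordinates at well-separated scales \cite{assouad1983}. The direction turns slowly with the logarithm of the height. Rotation on a logarithmic scale also appears in the spiral of \cite[Sec.~5]{mmmr2018}, the slow twists of Damelin and Fefferman \cite{damelin2024}, and the autoencoder of Medina and Lam \cite{medina2026}.

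\begin{lemma}\label{features}
For integers $n\ge1$ and $k\ge10$, there are $r\le e^{5k}n$ and a map $W:\R^n\times[0,\infty)\to\R^r$ with $\|W(x,t)\|=t$ that is $8ke^k$-Lipschitz in $x$, is $\sqrt{1+\pi^2/k^2}$-Lipschitz in $t$, and satisfies
\begin{equation}\label{separate}
 \|W(x_1,t_1)-W(x_2,t_2)\|^2
 \ge\min\{\|\Delta x\|^2,\ t_1^2+t_2^2\}-\frac2{k^2}\|\Delta x\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Put $Q=ke^k$ and $N=\lceil256k^8e^{2k}\rceil n$. Let $g_1,\ldots,g_N$ be independent centered Gaussian vectors in $\R^n$ with covariance $4k^2I$, and define
\[
 \phi(x)=\frac1{\sqrt N}\bigl(\cos\langle g_i,x\rangle,\sin\langle g_i,x\rangle\bigr)_{i=1}^N,
 \qquad
 \gamma(v)=\frac1N\sum_{i=1}^N\cos\langle g_i,v\rangle.
\]
Then $\|\phi(x)\|=1$, $\langle\phi(x+v),\phi(x)\rangle=\gamma(v)$, and $\E\gamma(v)=e^{-2k^2\|v\|^2}$. Let $Z=\sup_{\|v\|\le Q}(\gamma(v)-\E\gamma(v))\ge0$. Since cosine is bounded and $1$-Lipschitz, symmetrization and contraction \cite[Lemmas~26.2 and~26.9]{shalev2014} give, with independent random signs $\varepsilon_i$,
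\[
 \E Z\le\frac2N\,\E\sup_{\|v\|\le Q}\sum_i\varepsilon_i\langle g_i,v\rangle
 \le4kQ\sqrt{\frac nN}\le\frac1{4k^2}.
\]
An $N\times n$ matrix of independent standard Gaussians has expected norm at most $\sqrt N+\sqrt n$ \cite[Theorem~7.3.1]{vershynin2018}. Hence $\E\Lip(\phi)\le4k$. By Markov's inequality, we may fix an outcome with $Z\le1/k^2$ and $\Lip(\phi)\le8k$. Since $e^{-k^2/2}\le1/k^2$,
\begin{equation}\label{far}
 \gamma(v)\le2/k^2\qquad(1/2\le\|v\|\le Q).
\end{equation}
In this range, $\|\phi(x+v)-\phi(x)\|=\sqrt{2-2\gamma(v)}\ge1$. If $0<\|v\|<1/2$, choose an integer $i$ with $1/2\le i\|v\|\le1$. The triangle inequality over $i$ equal steps gives $i\sqrt{2-2\gamma(v)}\ge1$. Together, these bounds imply
\begin{equation}\label{near}
 \gamma(v)\le1-\tfrac12\min\{\|v\|^2,1\}\qquad(\|v\|\le Q).
\end{equation}

Let $\psi(s)=\sqrt{2/k}\sin(\pi s/k)$ on $[0,k]$ and $\psi(s)=0$ elsewhere. Summing over $k$ equally spaced angles gives, for $s\notin\Z$,
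\[
 \sum_{j\in\Z}\psi(s-j)^2=1,\qquad
 \sum_{j\in\Z}\psi(s-j)\psi'(s-j)=0,\qquad
 \sum_{j\in\Z}\psi'(s-j)^2=\frac{\pi^2}{k^2}.
\]
The first identity holds for all $s$ by continuity. Index the coordinate vectors $e_j$ of $\R^{2k}$ modulo $2k$. Put $W(x,0)=0$ and
\[
 W(x,t)=t\sum_{j\in\Z}\psi(\log t-j)\,e_j\otimes\phi(e^{-j}x)\qquad(t>0).
\]
The dimension is $r=4kN\le e^{5k}n$. An index $j$ contributes only if $te^{-k}<e^j<t$, and the contributing indices are distinct modulo $2k$. This gives $\|W(x,t)\|=t$ and the Lipschitz bound in $x$. For fixed $x$, the curve $W(x,\cdot)$ is continuous on $[0,\infty)$. It is smooth wherever $t>0$ and $\log t\notin\Z$, with squared speed
\[
 \sum_j\bigl(\psi(\log t-j)+\psi'(\log t-j)\bigr)^2=1+\pi^2/k^2.
\]
This gives the Lipschitz bound in $t$.

For \eqref{separate}, assume $t_1\le t_2$ and write $\delta=\|\Delta x\|$ and $T^2=t_1^2+t_2^2$. If $\delta\ge kt_2$, the right-hand side is nonpositive. Otherwise it is enough to show that $\|\Delta W\|^2$ is at least $(1-2/k^2)T^2$ or at least $\delta^2$. If $t_1\le e^{-k}t_2$, then
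\[
 \|\Delta W\|^2\ge T^2-2t_1t_2\ge(1-2e^{-k})T^2\ge(1-2/k^2)T^2.
\]

There remains the case $\delta<kt_2$ and $t_1>e^{-k}t_2$. An index contributing at $t_1$ and an index contributing at $t_2$ now differ by less than $2k$. Consequently,
\[
 \langle W(x_1,t_1),W(x_2,t_2)\rangle=t_1t_2\sum_jc_j\,\gamma(e^{-j}\Delta x),
 \qquad c_j=\psi(\log t_1-j)\psi(\log t_2-j).
\]
Here $c_j\ge0$ and $\sum_jc_j\le1$. If $c_j>0$, then $t_2e^{-k}<e^j<t_1$, so $\delta/t_1\le\|e^{-j}\Delta x\|\le Q$. When $\delta\ge t_1$, \eqref{far} gives
\[
 \|\Delta W\|^2\ge T^2-4t_1t_2/k^2\ge(1-2/k^2)T^2.
\]
When $\delta<t_1$, \eqref{near} bounds each relevant value of $\gamma$ by the positive number $1-\delta^2/(2t_1^2)$. Hence
\[
 \|\Delta W\|^2\ge T^2-2t_1t_2+\frac{t_2}{t_1}\delta^2\ge\delta^2.\qedhere
\]
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=Latex,font=\small]
\node (a) at (0,0) {$x$};
\node (b) at (2.4,0) {$(\bar f(x),k^2x)$};
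\node (c) at (6.4,0) {$((u,k^2p),t)$};
\node (d) at (10.8,0) {$(u,W(x,t))$};
\path[->] (a) edge (b) (b) edge node[above]{lift $P$} (c)
 (c) edge node[above]{features $W$} (d);
\end{tikzpicture}
\caption{The extension in Theorem~\ref{main}. At a training point, $u=f(x)$, $p=x$, and $t=0$.}
\end{figure}

\begin{theorem}\label{main}
Let $X\subset\R^n$, and let $f:X\to\R^m$ have distortion at most $D$. For every integer $k\ge10$, there is an outer extension of $f$ with at most $e^{5k}n$ extra coordinates and distortion at most
\begin{equation}\label{upper}
 \left(\frac\pi2+\frac{12}{k^2}\right)D+9ke^k.
\end{equation}
Conversely, for every $D>1$,
\begin{equation}\label{lower}
 \Phi(D)\ge\sqrt{1+\frac{\pi^2}{\log^2\frac{D+1}{D-1}}}\ge\frac\pi2D-\frac1D.
\end{equation}
In particular, $\Phi(D)=\pi D/2+O(D/\log^2D)$ as $D\to\infty$.
\end{theorem}
\begin{proof}
Assume \eqref{normal}, and let $\bar f:\R^n\to\R^m$ be a $D$-Lipschitz extension of $f$. Apply Theorem~\ref{lift} to $B=\{(f(a),k^2a):a\in X\}\subset\R^{m+n}$. Define $u,p,t$, and $F$ by
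\[
 P(\bar f(x),k^2x)=\bigl((u(x),k^2p(x)),t(x)\bigr),\qquad
 F(x)=\bigl(u(x),W(x,t(x))\bigr).
\]
By \eqref{displace}, $F$ is an outer extension, and
\begin{equation}\label{local}
 \|p(x)-x\|\le\frac{2t(x)}{\pi k^2}.
\end{equation}
The map $(u,t)$ is $\frac\pi2(D+k^2)$-Lipschitz. Changing first $(u,t)$ and then the first argument of $W$ gives
\[
 \Lip(F)\le\frac\pi2\sqrt{1+\pi^2/k^2}\,(D+k^2)+8ke^k.
\]

Next fix $x_1,x_2$, and put $\delta=\|\Delta x\|$ and $T=(t(x_1)^2+t(x_2)^2)^{1/2}$. If $T\ge\delta$, then \eqref{separate} gives $\|\Delta F\|^2\ge(1-2/k^2)\delta^2$. If $T<\delta$, then \eqref{local} gives
\[
 \|\Delta p\|\ge\delta-\frac{2\sqrt2\,T}{\pi k^2}\ge(1-1/k^2)\delta.
\]
By \eqref{separate} and Lemma~\ref{pair},
\[
 \|\Delta F\|^2\ge\|\Delta u\|^2+T^2-\frac{2\delta^2}{k^2}
 \ge\|\Delta p\|^2-\frac{2\delta^2}{k^2}
 \ge\left(1-\frac4{k^2}\right)\delta^2.
\]
Thus $\Lip(F^{-1})\le(1-4/k^2)^{-1/2}$. For $k\ge10$,
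\[
 \frac\pi2\sqrt{\frac{k^2+\pi^2}{k^2-4}}
 \le\frac\pi2+\frac{\pi(\pi^2+4)}{4(k^2-4)}\le\frac\pi2+\frac{12}{k^2}.
\]
The terms independent of $D$ total at most $1.7k^2+8.2ke^k\le9ke^k$. This proves \eqref{upper}.

For \eqref{lower}, we use the three-point configuration that \cite[Sec.~5]{mmmr2018} analyzes for $D$ near one. Put $R=(D+1)/(D-1)$, and let $f$ send $0,1,R$ to $0,-1,R$. Its distortion is $D$. Suppose an outer extension satisfies $\ell|\Delta x|\le\|\Delta F\|\le L|\Delta x|$ with $\ell>0$. The curve
\[
 x\longmapsto\left(\log\|F(x)\|,\ \frac{F(x)}{\|F(x)\|}\right),\qquad1\le x\le R,
\]
has speed $\|F'(x)\|/\|F(x)\|\le L/(\ell x)$ almost everywhere. Its first component increases by $\log R$, and its second joins antipodal points of the unit sphere. Comparing lengths gives
\[
 \frac L\ell\log R\ge\sqrt{\log^2R+\pi^2}.
\]
This is the first inequality in \eqref{lower}. For the second, $\frac12\log R\le\sinh(\frac12\log R)=(D^2-1)^{-1/2}$, so
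\[
 1+\frac{\pi^2}{\log^2R}\ge1+\frac{\pi^2}4(D^2-1)\ge\left(\frac\pi2D-\frac1D\right)^2.
\]
For large $D$, taking $k=\lfloor\frac12\log D\rfloor$ in \eqref{upper} gives the last assertion.
\end{proof}

Given $c>\pi/2$, fix $k\ge10$ with $\pi/2+12/k^2<c$. Then \eqref{upper} is at most $cD$ for all $D$ above a threshold that depends only on $c$. The number of extra coordinates is $O_c(n)$, independently of $D$, $m$, and the size of $X$. Linear growth in $n$ is unavoidable for fixed $m$, because a continuous injection of $\R^n$ into $\R^{m+r}$ requires $m+r\ge n$.

\section{The critical case}

The limiting factor $\pi/2$ is not itself valid. In the next example, an extension with that factor would have to trace almost a semicircle at constant speed. Four additional training points push such a curve slightly outward.

\begin{proposition}\label{critical}
For all sufficiently large $D$, we have $\Phi(D)>\pi D/2$. This is witnessed by six points in $\R^3$.
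\end{proposition}
\begin{proof}
Let $D\ge2$, and let $e_1,e_2,e_3$ be the coordinate vectors. Put $v_1=e_2$, $v_{-1}=e_3$, and $s=(D^2+74-75/D^2)^{1/2}$. For $i,j\in\{-1,1\}$, set
\[
 z_{ij}=(5i,\ 10j/D,\ s),\qquad
 f(z_{ij})=\frac{5i}De_1+10jv_i,\qquad f(\pm e_1)=\pm De_1.
\]
With $S=100+25/D^2\le107$, we have $\|f(z_{ij})\|^2=S$ and $\|z_{ij}\|^2=S+D^2-1$. Hence $f$ preserves the distances from $z_{ij}$ to $\pm e_1$. It expands the pairs $\{e_1,-e_1\}$ and $\{z_{i,1},z_{i,-1}\}$ by exactly $D$. The remaining squared distances lie in $[100,200]$ and become $200+100/D^2\le225$. Thus $f$ has distortion $D$.

Suppose the claim fails for this example along a sequence $D\to\infty$. Choose outer extensions with
\[
 \ell\|\Delta x\|\le\|\Delta F\|\le L\|\Delta x\|,\qquad
 L=\frac\pi2\ell D(1+D^{-3}).
\]
The training pairs force $\ell\le1$ and $L\ge D$, so $\ell\ge1/2$. For $x\in[-1,1]$, put $\Gamma(x)=F(xe_1)$, $\rho=\|\Gamma\|$, and $y=\langle\Gamma,e_1\rangle/D$. Averaging $\|\Gamma(x)-F(z_{ij})\|^2\ge\ell^2\|xe_1-z_{ij}\|^2$ over $j$ gives
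\[
 \rho^2-10iy+S\ge\ell^2(x^2-10ix+S+D^2-1).
\]
Since both signs of $i$ are available,
\begin{equation}\label{push}
 \rho^2\ge\ell^2D^2-1-107(1-\ell^2)+10|y-\ell^2x|.
\end{equation}
In particular, $\rho\ge(1-o(1))\ell D$. Here and below, error terms are uniform in $x$.

Let $\omega=\|(\Gamma/\rho)'\|$. Almost everywhere, $(\rho')^2+\rho^2\omega^2\le L^2$, so $\omega\le\pi/2+o(1)$. The endpoints of $\Gamma/\rho$ are antipodal, whence $\int_{-1}^1\omega\ge\pi$ and $\int_{-1}^1\omega^2\ge\pi^2/2$. Therefore
\[
 \int_{-1}^1(\rho')^2\le2L^2-(1-o(1))\frac{\pi^2}2\ell^2D^2=o(D^2).
\]
As $\rho(\pm1)=D$, we obtain $\rho/D\to1$ uniformly. The inequality $\pi\le\int_{-1}^1L/\rho$ then gives $\ell\to1$. The angles from $\Gamma(x)$ to $e_1$ and to $-e_1$ are at most $\frac\pi2(1-x)+o(1)$ and $\frac\pi2(1+x)+o(1)$, respectively. They sum to $\pi$, so $y(x)\to\sin(\pi x/2)$ uniformly.

Now \eqref{push} reads
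\[
 \rho(x)^2\ge\ell^2D^2+b(x)-o(1),\qquad b(x)=10|\sin(\pi x/2)-x|-1.
\]
Since $\int_{-1}^1b=40/\pi-12>0$, we reach the contradiction
\[
\begin{aligned}
 \pi\le\int_{-1}^1\frac L\rho
 &\le\frac\pi2(1+D^{-3})\int_{-1}^1\left(1+\frac{b(x)-o(1)}{\ell^2D^2}\right)^{-1/2}dx\\
 &=\pi-\frac\pi{4D^2}\left(\frac{40}\pi-12+o(1)\right)<\pi.
\end{aligned}
\]
\end{proof}

Together with Theorem~\ref{main}, this shows that $\Phi(D)\le cD$ holds for all sufficiently large $D$ if and only if $c>\pi/2$.

\section{A bound for every distortion}

The extension in \cite[Sec.~2]{mmmr2018} appends the reconstruction residual of a Lipschitz encoder and decoder. We use the same residual, evaluated at an implicitly defined point.

\begin{proposition}\label{every}
For every $D\ge1$, each map $f:X\to\R^m$ with $X\subset\R^n$ and distortion at most $D$ has an outer extension with $n$ extra coordinates and distortion at most $\sqrt{4D^2-1}$.
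\end{proposition}
\begin{proof}
Assume \eqref{normal}. Extend $f$ to a $D$-Lipschitz map $\bar f:\R^n\to\R^m$, and extend $f^{-1}$ to a $1$-Lipschitz map $g:\R^m\to\R^n$. Put $\beta=1/(2D^2)$. Since $\beta D<1$, the contraction principle gives a unique solution $p=p(x)$ of
\[
 p=(1-\beta)x+\beta g(\bar f(p)).
\]
Set $u=\bar f(p)$, $q=g(u)$, and
\[
 F(x)=\left(u,\ \frac{p-q}{\sqrt{1-\beta}}\right).
\]
For $x\in X$, uniqueness gives $p=q=x$, so $F$ is an outer extension.

For any two inputs, $\|\Delta q\|\le\|\Delta u\|\le D\|\Delta p\|$. Hence $\|\Delta u\|^2\le\beta^{-1}\|\Delta p\|^2-\|\Delta q\|^2$, and
\[
\begin{aligned}
 \|\Delta F\|^2
 &\le\frac{\|\Delta p\|^2}\beta-\|\Delta q\|^2+\frac{\|\Delta p-\Delta q\|^2}{1-\beta}\\
 &=\frac{\|\Delta p-\beta\Delta q\|^2}{\beta(1-\beta)}
 =\frac{1-\beta}\beta\|\Delta x\|^2.
\end{aligned}
\]
In the other direction, $x=q+(p-q)/(1-\beta)$. The Cauchy--Schwarz inequality gives
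\[
 \|\Delta x\|\le\|\Delta u\|+\frac{\|\Delta p-\Delta q\|}{1-\beta}
 \le\sqrt{\frac{2-\beta}{1-\beta}}\,\|\Delta F\|.
\]
The squared distortion is therefore at most $(2-\beta)/\beta=4D^2-1$.
\end{proof}

Applying Theorem~\ref{main} for large $D$, Proposition~\ref{every} on the remaining bounded range, and Proposition~\ref{critical} for the lower bound, we obtain
\[
 \frac\pi2=\lim_{D\to\infty}\frac{\Phi(D)}D<\sup_{D\ge1}\frac{\Phi(D)}D<2.
\]
The value of this supremum and the order of $\Phi(D)-\pi D/2$ remain open.

\end{document}
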